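# Exact rankings from pairwise comparisons in logarithmically many iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative algorithms for the Bradley-Terry model converge to the maximum-likelihood scores, but the order they report is guaranteed only when the numerical error is smaller than the gaps between players. We prove lower bounds on these gaps. If $N$ players meet random opponents, with as few as $N^{o(1)}$ games each, then with high probability there are no ties and every gap is at least an inverse power of $N$. If the true scores are drawn from a density, $N^2$ times the smallest gap has an exponential limit law. A polynomial bound also holds for arbitrary well-conditioned data once a vanishing fraction of the games is cancelled at random. It follows that the iterations of Zermelo and Newman find the exact ranking of a random tournament in $O(\log N)$ sweeps.

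## 1 Introduction

League tables, preference orderings and dominance hierarchies are commonly inferred from contests between pairs. In the model of Zermelo (1929) and Bradley and Terry (1952), player $i$ has a score $s_i$, or equivalently a strength $\pi_i=e^{s_i}$, and beats player $j$ with probability $F(s_i-s_j)$, where $F(x)=1/(1+e^{-x})$. If $i$ has beaten $j$ a total of $w_{ij}$ times, the players are ranked by sorting the scores $\hat s_i$ that maximize

$$\ell(s)=\sum_{ij}w_{ij}\log F(s_i-s_j).\tag{1}$$

The maximum is found numerically. Newman (2023) studied the updates

$$\pi_i'=\frac{\sum_j w_{ij}(\alpha\pi_i+\pi_j)/(\pi_i+\pi_j)}{\sum_j(\alpha w_{ij}+w_{ji})/(\pi_i+\pi_j)},\tag{2}$$

applied to the players in turn. We call one pass through the players a sweep. The case $\alpha=1$ is Zermelo's algorithm, and Newman found $\alpha=0$ to be much faster in experiments.

Fast convergence of the scores, however, does not imply fast computation of the ranking. For that we need a lower bound on the smallest gap

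$$\Gamma=\min_{i\ne j}|\hat s_i-\hat s_j|.$$

The data are integers, and $\Gamma$ can vanish. In a complete round robin, players with equal numbers of wins have equal scores, so ties are inevitable whenever the maximum exists. For a nonzero gap, general estimates for algebraic numbers give only a doubly exponentially small bound (Jeronimo et al., 2013). A linearly convergent iteration needs exponentially many sweeps to reach that accuracy.

In this paper we show that randomness in the schedule removes the difficulty. We prove that $\Gamma$ is at least an inverse power of $N$, we find its limiting distribution, and we deduce that Eq. (2) places every player in exactly the maximum-likelihood position after $O(\log N)$ sweeps.

Earlier analyses of these algorithms concern the numerical error (Hunter, 2004; Vojnovic et al., 2019; Qu et al., 2023; Han, Lu and Xu, 2026). The statistical theory describes $\hat s$ on the scale of its sampling error, which is about $d^{-1/2}$ for $d$ games per player (Simons and Yao, 1999; Chen et al., 2022; Gao et al., 2023). We need to resolve the scale $N^{-2}$, far below even the effect $1/d$ of one game. Malinovsky (2026) studies ties among the extreme win counts of a complete round robin. The closest analogues of our results are the theorems that random matrices have simple spectrum and polynomially large eigenvalue gaps (Tao and Vu, 2017; Nguyen et al., 2017). We know of no earlier result of this kind for Bradley-Terry scores on incomplete schedules.

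Several of our tools are borrowed. We use the Fourier approach to anticoncentration of Esseen (1966) and Halász (1977). We also use the repeated differencing of Weyl (1916), whose probabilistic forms appear in Götze (1979), Costello et al. (2006) and Berkowitz (2018). Two observations are specific to ranking. The response of a score to additional games is nondegenerate at every order, and merging two players turns the event that they tie into a linear condition on independent random variables.

Section 2 states the results. Sections 3 and 4 develop the main estimate. Sections 5 and 6 apply it to random tournaments, and Section 7 to arbitrary data. Section 8 treats the iteration and Section 9 concludes. Two supporting arguments are given in appendices.

## 2 Random tournaments and the Bradley-Terry model

Throughout, $N\to\infty$ and

$$\exp\big((\log N)^{3/4}\big)\le d\le N.\tag{3}$$

The letters $c,C$ denote positive constants that may change from line to line. A quantity is *negligible* if it is $O(N^{-K})$ for every fixed $K$. We write $\langle x\rangle$ for the distance from $x$ to the nearest integer, $\mathrm e(x)=e^{2\pi\mathrm ix}$, and $n_{ij}=w_{ij}+w_{ji}$. The *spread* of a vector is its largest entry minus its smallest.

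### 2.1 Two kinds of data

A *random tournament* has true scores $s_i^*$ in a fixed bounded interval and $M=Nd/2$ independent games. Each game is played by a uniformly random pair, and its result follows the model. This is the synthetic test of Newman (2023), except that our true scores are bounded.

More generally, we call any data set *regular* if the following hold with fixed constants.

- **(R1)** Each player plays at most $Cd$ games, and each pair at most $C\log^2N$. Each player beats at least $cd$ different opponents and loses to at least $cd$ different opponents.
- **(R2)** $\sum_{i<j}n_{ij}(x_i-x_j)^2\ge cd\|x\|_2^2$ whenever $\sum_ix_i=0$.
- **(R3)** The maximizer $\hat s$ exists and has spread at most $C$.

The negative Hessian $H(s)$ of $\ell$ is the graph Laplacian with weights $n_{ij}F'(s_i-s_j)$. For regular data and $s$ of bounded spread, its diagonal entries and its eigenvalues on vectors of sum zero lie in $[cd,Cd]$.

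Appendix A shows that, except with negligible probability, a random tournament is regular and, after a common shift of the scores,

$$\|\hat s-s^*\|_\infty\le Cd^{-1/2}\log^2N.\tag{4}$$

### 2.2 Statement of results

We prove four statements. The first rules out ties and near ties.

**(I)** *Fix $\gamma,K>0$. In a random tournament with $N$ large, for all $a\ne b$ and $\varepsilon\ge0$,*

$$P(|\hat s_a-\hat s_b|\le\varepsilon)\le d^{1/2+\gamma}\varepsilon+N^{-K}.$$

*In particular, for every fixed $\gamma>0$ we have $\Gamma\ge N^{-2}d^{-1/2-\gamma}$ with probability tending to one.*

The second gives the precision needed to separate all the players. It does not depend on the number of games.

**(II)** *If the true scores are drawn independently from a fixed bounded density $\rho$ of bounded support, then for every $x>0$,*

$$P(N^2\Gamma>x)\to\exp\Big(-x\int\rho^2\Big).$$

The third does not assume that the data come from the model.

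**(III)** *Take any regular data set and cancel each game independently with probability $\theta\in[d^{-1/10},1/2]$. For fixed $K$ and large $N$, the scores fitted to the remaining games satisfy*

$$P(|\hat s_a-\hat s_b|\le\varepsilon)\le Cd^3\varepsilon+N^{-K}$$

*for all $a\ne b$ and $\varepsilon\ge0$. In particular $\Gamma\ge N^{-6}$ with probability tending to one.*

The fourth is the consequence for computation.

**(IV)** *Fix $\alpha\in[0,1]$ and an order of the players, and start Eq. (2) from scores of bounded spread, for instance all equal. On a random tournament, with probability tending to one, every iterate after the first $C\log N$ sweeps has exactly the same ordering as $\hat s$. For $\alpha=1$ this also holds in the setting of (III).*

## 3 Response of the scores to a few games

In this section we estimate derivatives of the fitted scores, of all orders, with respect to the weights of individual games. The weight of a game $g$ multiplies its term $\ell_g$ in Eq. (1).

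Start from regular data and assign arbitrary weights in $[0,1]$ to $o(d)$ existing or additional games, no two between the same pair. Condition (R2) and the upper bounds in (R1) survive with other constants. The gradient at the old maximum has Euclidean norm $o(d)$, so by strong concavity the maximum moves by $o(1)$. Let $\ell$ and $s$ be the log-likelihood and its maximizer at any such weights, and let $H=H(s)$.

### 3.1 A model with frozen opponents

Choose games $g_1,\dots,g_k$, not necessarily distinct, and add complex numbers $z_i$ to their weights, with $|z_i|\le c_0d/k$. The displacement $x$ of the stationary point, normalized to have sum zero, solves

$$\nabla\ell(s+x)+\sum_iz_i\nabla\ell_{g_i}(s+x)=0.\tag{5}$$

On a small complex ball $\|x\|_2\le c_1$, the Jacobian of the left side differs from $-H$ by a symmetric matrix with absolute row sums at most $C(c_0+c_1)d$. At $x=0$ the left side has norm at most $Cc_0d$. Choose $c_1$ small and then $c_0$ smaller. The map that adds $H^{-1}$ times the left side to $x$ is then a contraction of the ball with factor at most $1/2$. Hence Eq. (5) has a solution in the ball that is analytic in $z$.

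We compare it with a *frozen model*, in which the opponents in the original games do not move. Put $\Psi_p(u)=\partial_p\ell(s+u\mathbf 1_p)$, where $\mathbf 1_p$ is the unit vector of player $p$, and let $\tilde x$ solve

$$\Psi_p(\tilde x_p)+\sum_iz_i\,\partial_p\ell_{g_i}(s+\tilde x)=0\quad\text{for all }p.\tag{6}$$

The same contraction argument applies, in the maximum norm and with $H$ replaced by its diagonal. The solution of Eq. (5) satisfies Eq. (6) with an error at most

$$C\sum_qn_{pq}|x_q|\le C\Big(\sum_qn_{pq}^2\Big)^{1/2}\le C\sqrt d\,\log N.$$

Thus $\|x-\tilde x\|_\infty\le C\eta$, where $\eta=d^{-1/2}\log N$.

Let $f$ be a difference of two fitted scores, or $F$ of such a difference, and let $\tilde f$ be its frozen counterpart. Cauchy's estimates give, at $z=0$,

$$|\partial_{z_1}\cdots\partial_{z_k}f|\le(Ck/d)^k,\qquad|\partial_{z_1}\cdots\partial_{z_k}(f-\tilde f)|\le\eta\,(Ck/d)^k.\tag{7}$$

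By uniqueness, $\tilde x_p$ depends only on the games in the component of $p$ in the graph formed by $g_1,\dots,g_k$. It is zero if $p$ plays none of them.

### 3.2 A lower bound at every order

Suppose that the $g_i$ are games of one player $j$ against distinct opponents $l_i$, and that player $a$ takes part in none of them. Consider $f=F(\hat s_j-\hat s_a)$.

The function $\tilde x_{l_i}$ is divisible by $z_i$, and it enters the equation for $j$ only in a term already multiplied by $z_i$. It can therefore be set to zero when computing the coefficient of $z_1\cdots z_k$. The equation for $j$ becomes

$$\Psi_j(u)+\sum_iz_i\phi_i(u)=0,$$

where $\phi_i(u)=F(s_{l_i}-s_j-u)$ for a win by $j$ and $\phi_i(u)=-F(s_j+u-s_{l_i})$ for a loss.

Let $X$ be the local inverse of $-\Psi_j$, so that $X'(0)=1/H_{jj}$, and put $G(y)=F(s_j+X(y)-s_a)$. Lagrange's inversion formula gives

$$\partial_{z_1}\cdots\partial_{z_k}\tilde f=\frac{\mathrm d^{k-1}}{\mathrm dy^{k-1}}\Big[G'(y)\prod_{i=1}^k\phi_i(X(y))\Big]_{y=0}.\tag{8}$$

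This expression is linear in each $\phi_i$. Suppose that for each $i$ we may choose between a win $\phi_i^+$ and a loss $\phi_i^-$. The combination

$$\chi_i=|\phi_i^-(0)|\,\phi_i^++\phi_i^+(0)\,\phi_i^-$$

has coefficients in $(0,1)$ and satisfies $\chi_i(0)=0$ and $\chi_i'(0)\le-c$. Substituting $\chi_1,\dots,\chi_{k-1},\phi_k^+$ into Eq. (8) gives exactly

$$(k-1)!\,G'(0)\,\phi_k^+(0)\prod_{i<k}\chi_i'(0)X'(0),$$

which has modulus at least $(c/d)^k$. It follows, with a smaller $c$, that *for at least one of the $2^k$ choices of wins and losses, Eq. (8) has modulus at least $(c/d)^k$.*

## 4 Repeated differences

We now use these derivatives to produce variations of prescribed size. Fix $\gamma>0$. Take positive integers $k=O((\log N)^{1/4})$ and $\nu\le d^{1-\gamma}$, and put

$$\Lambda=\lceil\log N\rceil^{5k},\qquad m=\Lambda^7,\qquad\sigma=(\sqrt\nu/d)^k.$$

By Eq. (3), $\Lambda^k=d^{o(1)}$. Also, $\exp(-\Lambda/2^k)$ is negligible.

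A *star* is a player, its center, together with $2k\nu$ games against distinct opponents. The games are divided into $k$ groups, each containing $\nu$ wins and $\nu$ losses. Take $m$ stars that have no players in common and do not contain $a$, and call their games *switches*. There are $o(d)$ switches. Suppose that some setting of their weights to 0 or 1 gives regular data.

For each center $j$ let $r_j=F(\hat s_j-\hat s_a)$, regarded as a function of the switch weights in $[0,1]$. Section 3 gives the following properties.

- **(D1)** Every derivative of $r_j$ of order $i\in\{k,k+1\}$ has modulus at most $(Ck/d)^i$.
- **(D2)** If the derivative involves a switch outside star $j$, this bound improves by a factor $\eta$.
- **(D3)** Given one win and one loss from each group of star $j$, we can select one game from each of these $k$ pairs so that the mixed derivative of $r_j$ at the origin has modulus at least $(c/d)^k$.

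Form $k$ *classes*, the $i$th consisting of the $i$th groups of all the stars. Draw two independent uniform 0–1 settings of all switches. For $\omega\in\{0,1\}^k$, let $z^\omega$ use setting number $\omega_i$ on class $i$. For a function $r$ of the switches define

$$\Delta r=\sum_\omega(-1)^{|\omega|}r(z^\omega).$$

We prove that *for any functions satisfying (D1)–(D3), with probability at least $1-e^{-\Lambda}$,*

$$\sigma/\Lambda\le|\Delta r_j|\le\Lambda\sigma\quad\text{for at least }\Lambda^6/2\text{ centers }j.\tag{9}$$

Call a set with one switch from each class a *transversal*. Suppose that $r$ depends on at most $L$ switches per class and that its transversal derivatives are bounded by $\tau$. Then for $q\ge2$,

$$\|\Delta r\|_{L^q}\le(qL)^{k/2}\tau.\tag{10}$$

To see this, use the inequality $\|\sum_iD_i\|_{L^q}^2\le(q-1)\sum_i\|D_i\|_{L^q}^2$ for martingale differences (Rio, 2009). Revealing the switches of one class in turn shows that the difference between two independent settings of that class has norm at most $\sqrt{qL}$ times the largest norm of a single-switch difference. Apply this to each class. The resulting $k$-fold single-switch differences are averages of transversal derivatives, which proves Eq. (10).

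Let $r_j^0$ be $r_j$ with all switches outside star $j$ set to zero. The variables $\Delta r_j^0$ are independent. By Eq. (10),

$$\|\Delta r_j^0\|_{L^4}\le(Ck)^k\sigma.$$

For a lower bound, pair the wins with the losses in each group. By (D3), at least $\nu^k$ transversals have derivative of modulus at least $(c/d)^k$ at the origin. By (D1), these derivatives of $r_j^0$ vary over the cube by at most $2k\nu(Ck/d)^{k+1}=o((c/d)^k)$. Hence the corresponding Fourier-Walsh coefficients of $r_j^0$ have modulus at least $(c/d)^k$, with a smaller $c$. The images of distinct Walsh characters under $\Delta$ are orthogonal, and the image of a transversal character has squared norm $2^k$. Therefore

$$\|\Delta r_j^0\|_{L^2}\ge c^k\sigma.$$

Both $(Ck)^k$ and $c^{-k}$ are at most $\Lambda^{1/10}$ for large $N$. The Paley-Zygmund and Markov inequalities then give

$$P\big(2\sigma/\Lambda\le|\Delta r_j^0|\le\Lambda\sigma/2\big)\ge1/\Lambda.$$

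By Chernoff's bound this event occurs for at least $\Lambda^6/2$ centers, except with probability at most $e^{-\Lambda^6/8}$.

It remains to compare $r_j$ with $r_j^0$. Every transversal derivative of $r_j-r_j^0$ has modulus at most $\eta(Ck/d)^k$. If the transversal leaves star $j$, this is (D2). Otherwise it follows by summing (D2), at order $k+1$, over the $d^{1-\gamma+o(1)}$ or fewer outside switches. Equation (10) with $q=\Lambda$ and $L=2\nu m$ now gives

$$\|\Delta(r_j-r_j^0)\|_{L^\Lambda}\le d^{-1/2+o(1)}\sigma.$$

So all $m$ of these errors are at most $\sigma/\Lambda$, except with probability at most $md^{-\Lambda/3}$. This proves Eq. (9).

We will use it together with the standard consequence of $k$ applications of the Cauchy-Schwarz inequality. For any complex function $u$ of the switches,

$$|Eu|^{2^k}\le E\prod_\omega u_\omega,\tag{11}$$

where $u_\omega$ is $u(z^\omega)$ for even $|\omega|$ and its complex conjugate for odd $|\omega|$.

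## 5 Ties

In this section we prove (I). We first show that no player's fitted probabilities lie close to a fine lattice, and then deduce that near ties are unlikely.

### 5.1 Absence of arithmetic structure

Fix $K$ and $0<\gamma\le1/20$. We show that *if the $w_{ij}$ are independent Poisson variables, with any means, it has negligible probability that the data are regular and*

$$\sum_{j:\,w_{aj}>0}\big\langle tF(\hat s_j-\hat s_a)\big\rangle^2\le d^{\gamma/2}\quad\text{for some }a\text{ and some }t\in[d^{3\gamma},N^K].\tag{12}$$

By a union bound over $a$ and over a grid of spacing $N^{-2}$, it suffices to treat fixed $a$ and $t$, with the right side doubled. Put $\beta=d^{-1/2+\gamma}$. On the event in question, $a$ has beaten at least $cd$ players, and at most $2d^{1-3\gamma/2}$ of them have $\langle tr_j\rangle>\beta$.

Let $k$ be the least positive integer with $t\le d^{k-1/10}$, so that $k=O((\log N)^{1/4})$. Let $\nu$ be the least positive integer with $t\sigma\ge d^{-1/2+2\gamma}$. Then $\nu\le d^{1-2\gamma}+1$ if $k=1$, and $\nu\le d^{7/10}+1$ if $k\ge2$. Increasing $\nu$ by one multiplies $\sigma$ by at most $2^{k/2}$, so

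$$d^{-1/2+2\gamma}\le t\sigma\le d^{-1/10}.\tag{13}$$

Choose $m$ distinct centers at random among the players beaten by $a$. Since $m=d^{o(1)}$, on our event they all satisfy $\langle tr_j\rangle\le\beta$ with probability at least $1/2$. It is thus enough to bound the probability that the data are regular and all the centers satisfy this inequality.

Generate the data by drawing candidate games at twice the given rates and keeping each on the toss of a fair coin. Reveal the candidates and the coins for the games of $a$, and choose the centers. Then select the stars greedily from the candidates. This is possible whenever the data satisfy (R1), since only $o(d)$ players are used.

Now reveal all coins except those of the switches, which remain independent and fair. If no setting of the switches gives regular data, there is nothing to prove. Otherwise Section 4 applies.

Let $\mathcal B$ be the set of settings with $\langle tr_j\rangle\le\beta$ for every center. If all $2^k$ points $z^\omega$ lie in $\mathcal B$, then $\langle t\Delta r_j\rangle\le2^k\beta$ for every center. But Eqs. (9) and (13) give a center with

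$$2^k\beta<|t\Delta r_j|<1/2.$$

So the points $z^\omega$ all lie in $\mathcal B$ with probability at most $e^{-\Lambda}$. Applying Eq. (11) to the indicator of $\mathcal B$ gives $P(\mathcal B)\le\exp(-\Lambda/2^k)$, which is negligible.

A random tournament is a Poisson model conditioned on having exactly $M$ games, an event of probability at least $c/\sqrt M$. The conclusion therefore holds for random tournaments too.

### 5.2 Merging players

For use in Section 6 we prove a little more than (I). Fix disjoint *clusters* of players, of bounded total size. Choose a representative in each, and let $\kappa$ be the total number of other members. We show that, for every fixed $\gamma>0$,

$$P(\hat s\text{ has spread at most }\varepsilon\text{ on every cluster})\le(d^{1/2+\gamma}\varepsilon)^\kappa+\text{negligible}.\tag{14}$$

We may assume $\varepsilon\le d^{-1/2}$. By Eq. (4) we may then assume that the true scores in each cluster are within $\delta=d^{-1/2}\log^3N$ of one another.

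Let $s^\circ$ maximize $\ell$ subject to being constant on each cluster. This is the ordinary fit to the data in which each cluster is merged into one player. By Appendix A, except with negligible probability the merged data are regular and

$$\|s^\circ-s^*\|_\infty\le d^{-1/2+o(1)}.\tag{15}$$

Merging preserves independent Poisson counts, so Section 5.1 applies to the merged data as well.

Put $R_i=\partial_i\ell(s^\circ)$. On the event in Eq. (14), replacing each member's fitted score by that of its representative lowers $\ell$ by at most $Cd\varepsilon^2$. Hence $\ell(\hat s)-\ell(s^\circ)\le Cd\varepsilon^2$. On the other hand, changing only coordinate $i$ of $s^\circ$ can raise $\ell$ by $R_i^2/(Cd)$. The event therefore implies

$$|R_i|\le Cd\varepsilon\quad\text{for every cluster member }i.\tag{16}$$

Now reveal all the data with one exception. In each game between a cluster member and a player outside all clusters, hide which member of that cluster played. The revealed information determines $s^\circ$. The hidden identities are conditionally independent, and each member of the relevant cluster has probability at least $c$. Moreover,

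$$R_i=\sum_g\mathbf 1[i\text{ played }g]\;r_g+\text{a revealed term of size }O(\log^2N).\tag{17}$$

The sum is over the hidden games of the cluster of $i$. Here $r_g=F(s_l^\circ-s_i^\circ)$ for a win against $l$, and $r_g=-F(s_i^\circ-s_l^\circ)$ for a loss. These numbers are revealed and satisfy $c\le|r_g|\le1$. Thus $R_i$ is exactly a sum of independent variables.

Let $Q_i(t)=\sum_g\langle tr_g\rangle^2$. Each game may go either to $i$ or to its representative, so the joint characteristic function of the $\kappa$ nonrepresentatives satisfies

$$\Big|E\,\mathrm e\Big(\sum_it_iR_i\Big)\Big|\le\exp\Big(-c\sum_iQ_i(t_i)\Big).\tag{18}$$

Put $D=N^K$. Section 5.1 gives $Q_i(t)\ge d^{\gamma/2}-O(1)$ for $d^{3\gamma}\le|t|\le D$.

For smaller $t$, note that $\sqrt{Q_i}$ is subadditive and that $Q_i(u)\ge cdu^2$ for $|u|\le1/2$. In any interval of length $1/2$, the set where $Q_i\le\log^2N$ therefore has diameter at most $Cd^{-1/2}\log N$. Together these facts give

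$$\int_{-D}^De^{-cQ_i(t)}\,\mathrm dt\le d^{-1/2+4\gamma}.\tag{19}$$

Let $Y$ have the Fejér distribution, for which $E\,\mathrm e(tY)=(1-|t|/D)_+$ and $P(|Y|>y)\le1/(Dy)$. Add an independent copy of $Y$ to each of the $\kappa$ variables $R_i$. By Eqs. (18) and (19) and Fourier inversion, the resulting vector has density at most $d^{(-1/2+4\gamma)\kappa}$. So Eq. (16) has conditional probability at most

$$\big(C(d\varepsilon+1/D)\,d^{-1/2+4\gamma}\big)^\kappa.$$

Since $\gamma$ can be arbitrarily small and $K$ arbitrarily large, Eq. (14) follows. The case of a single pair, with a union bound over pairs, gives (I).

## 6 The smallest gap

We now prove (II). Put $\varepsilon=x/N^2$, and let $Z$ be the number of pairs whose fitted scores differ by at most $\varepsilon$. We show that the factorial moments of $Z$ converge to those of a Poisson variable of mean $x\int\rho^2$. Events of negligible probability are discarded throughout.

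Consider first $\kappa$ disjoint pairs, and merge each as in Section 5.2. For one pair $a,b$ write

$$u=s_a^*-s_b^*,\qquad V=d\int F'(s_a^*-y)\rho(y)\,\mathrm dy,\qquad R=R_a=-R_b.$$

Only $|u|\le\delta$ matters. By Bernstein's inequality and Eqs. (4) and (15), we have $\sum_gr_g^2=2V+O(d^{1/2+o(1)})$. Likewise $H_{aa}$ and $H_{bb}$ equal $V+O(d^{1/2+o(1)})$ on the segment from $s^\circ$ to $\hat s$.

We first relate the gap to $R$. Let $\bar H$ be the average of $H$ on this segment, so that $\bar H(\hat s-s^\circ)=\nabla\ell(s^\circ)$. The gradient is supported on the merged players. With equal means for $\hat s$ and $s^\circ$, it follows that $\|\hat s-s^\circ\|_2\le C\max_i|R_i|/d$. Bounding the off-diagonal terms of rows $a$ and $b$ as in Section 3.1 gives

$$\hat s_a-\hat s_b=2R/V+O\big(d^{-3/2+o(1)}\max_i|R_i|\big).$$

Hence the event that all $\kappa$ gaps are at most $\varepsilon$ lies between two events of the form

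$$|R|\le(1\pm o(1))\,\varepsilon V/2\quad\text{for every pair}.\tag{20}$$

Next we find the conditional law of $R$. The variables for different pairs are conditionally independent. Taylor expansion shows that a hidden game $g$ belongs to $a$ with probability

$$\tfrac12+\tfrac14ur_g+O(d^{-1+o(1)}).$$

The likelihood equation of the merged player gives $\sum_gr_g=O(\log^2N)$. By Eq. (17), $R$ has mean $uV/2+O(d^{o(1)})$ and variance $V/2+O(d^{1/2+o(1)})$.

Take $\gamma=1/20$ and $D=N^7$. We claim that the characteristic function of $R$ is negligible throughout $1/2\le|t|\le D$. Section 5 covers $|t|\ge d^{3\gamma}$.

For the remaining $t$, Eq. (15) lets us evaluate $tr_g$ at the true scores with error $o(1)$. For a small constant $c_2$, the condition $\langle tr_g\rangle\le c_2$ then confines the opponent's true score to $O(|t|)$ intervals of length $O(c_2/|t|)$. Since $\rho$ is bounded, Chernoff's bound shows that every interval of length $\lambda\ge d^{-1/2}$ accounts for at most $C\lambda d$ of any player's games. So at most $Cc_2d$ games satisfy the condition. For $c_2$ small this gives $Q_a(t)\ge cd$, proving the claim.

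On $|t|\le1/2$, the characteristic function is bounded by $e^{-cdt^2}$. Expand its logarithm to second order on $|t|\le d^{-1/2}\log N$, with remainder $O(d|t|^3)$. Fourier inversion then shows that the density of $R+Y$ is uniformly within $d^{-1+o(1)}$ of the normal density with mean $uV/2$ and variance $V/2$.

Since $|Y|\le N^{-3}$ except with probability $N^{-4}$, each pair satisfies Eq. (20) with conditional probability

$$(1+o(1))\,2\varepsilon\Big[\sqrt{V/4\pi}\;e^{-Vu^2/4}+O(d^{o(1)})\Big].$$

Integrate against $\rho(s_a^*)\rho(s_a^*-u)$ over $|u|\le\delta$. The error term in brackets contributes $o(1)$. The Gaussian has total mass one and width of order $d^{-1/2}$, so by continuity of translation in $L^2$ it contributes $\int\rho^2+o(1)$.

There are $(1+o(1))(N^2/2)^\kappa$ ordered lists of disjoint pairs. Their contribution to the $\kappa$th factorial moment thus tends to $(x\int\rho^2)^\kappa$.

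Finally, consider lists with overlapping pairs. Take their connected components as clusters, and let $\kappa'$ be the number of nonrepresentatives. Such a list involves at most $2\kappa'-1$ players. The true scores are within $\delta$ on every cluster with probability $O(\delta^{\kappa'})$. By Eq. (14), the total contribution for each $\kappa'$ is at most

$$CN^{2\kappa'-1}(\delta\,d^{1/2+\gamma}\varepsilon)^{\kappa'}+o(1),$$

which tends to zero if $\gamma$ is chosen small enough. The method of moments now gives the Poisson limit for $Z$, and (II) is the resulting limit of $P(Z=0)$.

## 7 Arbitrary data with random cancellations

In the setting of (III), two players may have no common opponents, so merging is unavailable. We instead apply Section 4 directly to $f=\hat s_a-\hat s_b$, defined as zero if no maximum exists. We show that $E\,\mathrm e(tf)$ is negligible, uniformly for $d^3\le t\le N^K$. Adding a Fejér variable as in Section 5.2 then gives

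$$P(|f|\le\varepsilon)\le C(\varepsilon+N^{-K})\,d^3,$$

which implies (III) because $K$ is arbitrary.

Let $k$ be the least positive integer with $td^{-k-1}\le1/(2\Lambda)$, recalling that $\Lambda$ depends on $k$. Then $3\le k=O((\log N)^{1/4})$. Let $\nu$ be the largest integer with $t\sigma/d\le1/(2\Lambda)$. Minimality of $k$ gives $\nu^{k/2}\le d$, so $\nu\le d^{2/3}$. Maximality of $\nu$ gives

$$2^{-k/2}/(2\Lambda)\le t\sigma/d\le1/(2\Lambda).\tag{21}$$

Generate the cancellations by marking each game with probability $2\theta$ and tossing a fair coin for each marked game. Except with negligible probability, every player has marked wins against at least $cd^{9/10}$ different opponents, and likewise marked losses.

Choose marked wins of $a$ against $m$ distinct centers other than $b$. Call the weights of these games $y_j$. Choose the stars among the marked games, avoiding $a$ and $b$, and reveal all other coins. By Appendix A we may assume that some setting of the remaining coins gives regular data.

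Define functions of the switches by

$$r_j=d\,\big[f|_{y=\mathbf 1_j}-f|_{y=0}\big].$$

These satisfy (D1) and (D2), by Eq. (7) with one extra derivative in $y_j$. To check (D3), observe that in the frozen model $\tilde x_b=0$ and

$$\partial\tilde x_a/\partial y_j\,\big|_{y=0}=F(s_j+\tilde x_j-s_a)/H_{aa}.$$

Section 3.2 and Eq. (7) therefore give the required lower bound for $d\,\partial f/\partial y_j$ at $y=0$. As $y_j$ ranges over $[0,1]$, its transversal derivatives change by at most $d(Ck/d)^{k+2}=o((c/d)^k)$. So (D3) holds too.

Expand, for $y\in\{0,1\}^m$,

$$t\Delta f(y)=\sum_Sc_Sy^S,\qquad y^S=\prod_{j\in S}y_j.$$

The linear coefficients are $c_j=t\Delta r_j/d$. By Eqs. (9) and (21), except with probability $e^{-\Lambda}$,

$$\sum_j\langle c_j\rangle^2\ge\Lambda^2/2^{k+3}\ge\Lambda.$$

For $|S|=i\ge2$, Eqs. (7), (10) and (21) give

$$\|c_S\|_{L^\Lambda}\le t\,(2\Lambda m\nu)^{k/2}\big(C(k+m)/d\big)^{k+i}\le d^{-i/3}.$$

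Markov's inequality and a union bound show that $|c_S|\le d^{-|S|/4}$ for all such $S$, except with probability $e^{-\Lambda}$.

We remove these small nonlinear terms by expanding the exponential, in the spirit of Berkowitz (2018). Using $y_j^2=y_j$, write

$$\prod_{|S|\ge2}\big(1+(\mathrm e(c_S)-1)y^S\big)=\sum_Tb_Ty^T.$$

Since $m=d^{o(1)}$,

$$\sum_T2^{|T|}|b_T|\le\prod_{|S|\ge2}\big(1+2\pi\,2^{|S|}|c_S|\big)\le2.$$

The inequality $|\cos\pi x|\le e^{-2\langle x\rangle^2}$ now gives

$$|E_y\,\mathrm e(t\Delta f)|\le\sum_T|b_T|\prod_{j\notin T}|\cos\pi c_j|\le2e^{-2\Lambda}.$$

Apply Eq. (11) for each $y$, and then Jensen's inequality in $y$. This yields $|E\,\mathrm e(tf)|^{2^k}\le4e^{-\Lambda}$, conditionally on the revealed coins. The expectation is therefore negligible, and (III) is proved.

## 8 Convergence

To prove (IV), it remains to show that the iteration reaches polynomial accuracy in $O(\log N)$ sweeps. Appendix B shows that, in the cases covered by (IV), the scores keep a bounded spread during the first $\log^2N$ sweeps, except with negligible probability. We use this in the standard argument for cyclic ascent (Luo and Tseng, 1992).

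Write $p_{ij}=F(s_i-s_j)$. Equation (2) changes $s_i$ by $x_i=\log(A/B)$, where

$$A=\sum_jw_{ij}(\alpha p_{ij}+p_{ji}),\qquad B=\sum_j(\alpha w_{ij}+w_{ji})p_{ij}.$$

Both are of order $d$, and $A-B=\partial_i\ell$. Put $\psi(y)=y-1-\log y\ge0$. Keeping the remainders in Newman's proof of monotonicity shows that $\ell$ increases by exactly

$$\sum_jw_{ij}\Big[\alpha\,\psi(e^{-x_i})+(1-\alpha)\,\psi(p_{ij}+p_{ji}e^{-x_i})\Big]+\sum_j(\alpha w_{ij}+w_{ji})\,\psi(p_{ji}+p_{ij}e^{x_i}).$$

Indeed, the remaining terms sum to $(1-e^{-x_i})A-(e^{x_i}-1)B=0$. The last sum above is at least $cdx_i^2$, so one sweep gains at least $cd\|x\|_2^2$.

At the start of that sweep, $|\partial_i\ell|\le Cd|x_i|+\sum_jn_{ij}|x_j|$, so $\|\nabla\ell\|_2\le Cd\|x\|_2$. Strong concavity gives

$$\ell(\hat s)-\ell(s)\le C\|\nabla\ell\|_2^2/d\le Cd\|x\|_2^2.$$

Each sweep therefore removes a fixed fraction of the deficit in log-likelihood.

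The initial deficit is $O(Nd)$, so after $O(\log N)$ sweeps it is below $N^{-15}$, and it never increases again. Concavity, with strong concavity near $\hat s$, places all later iterates within $N^{-7}$ of $\hat s$, up to a common shift. By (I) or (III), this is less than $\Gamma/2$ with probability tending to one. This proves (IV).

## 9 Conclusions

We have shown that the exact maximum-likelihood ranking of a random tournament can be computed in $O(M\log N)$ arithmetic operations by the iterations already in use. Although the data are discrete, the smallest gap between fitted scores has the same limit law as the smallest gap between the continuous true scores. Its scale is $N^{-2}$, so a numerical tolerance meant to separate all players must shrink at that rate.

The results are asymptotic and assume bounded scores. They also stop short of the sparsest tournaments for which the estimate exists, where $d$ is of order $\log N$. The losses in repeated differencing prevent our proof from reaching that range, and it remains open.

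## Appendix A: Proof of regularity

For random tournaments, and for regular data after cancellations, (R1) follows from Chernoff bounds. For (R2) we use the matrix Chernoff bound (Tropp, 2012). Suppose a sum of independent positive semidefinite matrices, each of norm at most 2 and dimension at most $N$, has expectation at least $\lambda I$. Then the sum is at least $\lambda I/2$, except with probability $Ne^{-\lambda/16}$. We apply this to the Laplacians of the individual games, on vectors of sum zero, with $\lambda\ge cd$. Both conditions survive the merging of boundedly many players.

Now suppose that a point $s^0$ of bounded spread has $\|\nabla\ell(s^0)\|_\infty\le h$, with $h\log N=o(d)$. At any point of bounded spread, $P=I-H/(Cd)$ is a symmetric stochastic matrix whose eigenvalues on vectors of sum zero lie in $[0,1-c]$. For such a vector $v$,

$$\|H^{-1}v\|_\infty\le\frac1{Cd}\sum_{i\ge0}\min\{1,\sqrt N(1-c)^i\}\,\|v\|_\infty\le\frac{C\log N}{d}\|v\|_\infty.$$

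Follow the equation $\dot s=H(s)^{-1}\nabla\ell(s^0)$ from $s^0$ for unit time. The spread stays bounded and the gradient decreases linearly to zero. Hence the maximum exists and lies within $Ch(\log N)/d$ of $s^0$ in every coordinate.

For a random tournament take $s^0=s^*$. For data with cancellations take the maximizer of the original data. In both cases the gradient has mean zero, and Bernstein's inequality allows $h=\sqrt d\log N$. This proves (R3) and Eq. (4).

For merged data, give each cluster the true score of its representative. Then $h=Cd\delta$ is admissible, which proves (R3) and Eq. (15).

## Appendix B: Proof that the iterates stay bounded

The update commutes with common shifts of the scores, so normalization can be ignored. For $\alpha=1$ it is nondecreasing in every score and fixes $\hat s$. The entries of $s-\hat s$ therefore stay in their initial range, for any data.

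For general $\alpha\in[0,1]$ on a random tournament, call $s_i-s_i^*$ the error of player $i$. Suppose the initial errors lie in $[-C_0,C_0]$. Two facts hold while the errors remain in $[-C_0-1,C_0+1]$.

First, for $j\ne i$,

$$0\le\frac{\partial s_i'}{\partial s_j}=p_{ij}p_{ji}\Big[\frac{(1-\alpha)w_{ij}}A+\frac{\alpha w_{ij}+w_{ji}}B\Big]\le\frac{Cn_{ij}}d.$$

Second, if all opponents of $i$ have the same error $U$, the new error of $i$ is within $\zeta=d^{-1/3}$ of a number between $U$ and its old error. To see this, shift so that $U=0$ and replace the counts in Eq. (2) by their expectations. The update becomes

$$\frac{\pi_i'}{\pi_i^*}=\frac{\sum_j\lambda_j(\alpha\pi_i+\pi_j^*)}{\sum_j\lambda_j(\alpha\pi_i^*+\pi_j^*)},\qquad\lambda_j=\frac1{(\pi_i^*+\pi_j^*)(\pi_i+\pi_j^*)}.$$

This is a weighted average of $\pi_i/\pi_i^*$ and 1. Bernstein's inequality, on a grid of values of $s_i$, shows that the actual numerator and denominator in Eq. (2) have relative errors at most $d^{-1/2+o(1)}$. This holds uniformly in $i$ and $s_i$, except with negligible probability.

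Divide the update order into $L$ nearly equal blocks. By Chernoff's bound, each player has at most $2d/L$ games against each block. Choose the constant $L$ so large that the derivatives above sum to at most $1/2$ over any block.

Let $U$ be the largest error before a block is updated. We claim that no error exceeds $U+2\zeta$ during the block. Inductively, when updating $i$, raise its opponents' errors to $U$ outside the block and to $U+2\zeta$ inside it. The two facts bound the new error by $U+\zeta+\frac12(2\zeta)$, as claimed.

The same argument applies to the smallest error. Over $\log^2N$ sweeps the range of errors grows by $O(L\zeta\log^2N)=o(1)$, so it stays within the assumed interval.
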